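# Distribution-Free Gaussian Inference for Finite Decision Problems in Nonparametric Neural Network Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen and White (1999) obtained a convergence rate faster than $n^{-1/4}$ for artificial neural network (ANN) sieve estimators, and used it to derive normal limits for smooth functionals. That approach does not reach irregular functionals, nonparametric tests or adaptive confidence intervals. The theory of asymptotic equivalence reduces all such problems to Gaussian white noise, but it starts from a specified likelihood.

We obtain a reduction that needs no likelihood. The target function solves affine moment restrictions and lies in a class with a finite sup-norm entropy integral. The data distribution is subject to an information bound, a moment bound and domination, and is otherwise arbitrary. For i.i.d. data and an identified target, every statistic of the Gaussian model with a fixed finite number of values can be reproduced from the data. The total variation error vanishes uniformly over the model, and a vanishing fraction of the sample is lost.

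For regression on a Barron ball in any fixed dimension, with martingale difference errors and sufficiently fast β-mixing, the statistic may take $\exp(n^c)$ values for some $c>0$. The input distribution need only be bounded below. When that bound is asymptotically tight, a converse shows that the white noise risks cannot be improved uniformly over the model. The reduction can fail when the entropy is of order $\varepsilon^{-2}$, which corresponds to the rate $n^{-1/4}$. We prove that the procedures exist and do not give an algorithm for them.

## 1. Introduction

A researcher who models a time series by a neural network usually wants to answer questions about the underlying function. Does a given input matter? Is the response monotone? Where is its maximum, and how accurately can that be located? The researcher seldom knows the distribution of the errors, the distribution of the inputs, or the way they evolve. A general theory of inference for ANN models should cover such questions without that knowledge.

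Chen and White (1999) treated one family of questions. Building on Barron (1993) and Chen and Shen (1998), they obtained the rate $o_P(n^{-1/4})$ for ANN sieve estimators in every dimension and deduced root-$n$ normality for smooth functionals. For regular parameters of this kind, Chamberlain (1987) and Ai and Chen (2003) describe the best accuracy that moment restrictions allow. Hirshberg and Wager (2021) estimate continuous linear functionals efficiently over Donsker classes without smoothness of the Riesz representer, and Gu, Yin, Cai and Fan (2026) give recent bounds for black-box learners. Donoho (1994) and Armstrong and Kolesár (2018) cover irregular linear functionals on convex classes. Each of these results concerns a particular type of functional.

Asymptotic equivalence treats all questions at once by replacing the data with Gaussian white noise. See Brown and Low (1996), Nussbaum (1996), Grama and Neumann (2006) for autoregression, Reiß (2008) for multivariate regression, and Jirak, Meister and Rohde (2026) for additive models. These theorems start from a specified likelihood. Without additive structure they require more than $d/2$ derivatives in dimension $d$, whereas Barron's condition guarantees only one. Cai and Zhou (2009) handle unknown error laws in univariate regression by binning. Müller (2011) and Andrews and Mikusheva (2022) use Gaussian limit problems without a likelihood, in settings described by the weak limit of a fixed process.

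Here we show that the entropy condition behind the $n^{-1/4}$ rate permits a reduction to the Gaussian model under moment restrictions. Following Torgersen (1991), we compare models through problems with finitely many actions. Given a finite-valued statistic of the Gaussian model, we find one statistic of the data that has nearly the same distribution under every law in the model. For ANN regression the number of values may be $\exp(n^c)$. This accommodates tests, and estimates and confidence intervals for arbitrary bounded functionals of the target, reported to any polynomial precision. To our knowledge, no reduction of this scope was available for models defined by moment restrictions. Some bound on the number of values is necessary, because full equivalence in Le Cam's sense is false on Barron's class when $d\ge3$.

The main difficulty is that the unknown features of the distribution can vary with the target so as to conceal it. The proof rests on the observation that such variation also reveals the target. The whole sample can reveal at most $\log N(\varepsilon)$ units of information about an $\varepsilon$-approximation to the target, where $N(\varepsilon)$ is the covering number. Summing over scales bounds the total concealment by the entropy integral.

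Several ingredients are borrowed. Replacing observations one at a time in a Bayesian problem is familiar from Korada and Montanari (2011), and the smooth maximum from Chernozhukov, Chetverikov and Kato (2013). Charging errors to information gained follows Russo and Van Roy (2016). Chaining of mutual information appears in Asadi, Abbe and Verdú (2018). The blocking argument is that of Yu (1994).

Section 2 records the entropy bound for the ANN target class. Section 3 gives the general theorem, with examples on conditional densities and instrumental variables. Section 4 treats time series regression, proves the converse, and shows which restrictions cannot be removed. Section 5 concludes, and the Appendix contains the proofs.

## 2. Entropy of the ANN Target Class

Let $\Theta$ be a subset of a linear space $\mathbb V$ of bounded functions, with sup norm $|\cdot|_\infty$. Let $N(\varepsilon)$ be the size of a smallest $\varepsilon$-net of $\Theta$ contained in $\Theta$, and put

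$$J(\eta)=\int_0^\eta\sqrt{1+\log N(\varepsilon)}\,d\varepsilon .$$

The general theory requires only $J(1)<\infty$. For polynomial error bounds we use the following condition.

**Assumption E:** *$\Theta$ is a uniformly bounded, uniformly Lipschitz class on $[0,1]^d$, and $\log N(\varepsilon)=O(\varepsilon^{-p})$ for some $p\in(0,2)$.*

Entropy exponent $p$ corresponds to the estimation rate $n^{-1/(2+p)}$. Thus $p<2$ is the entropy form of the requirement $o(n^{-1/4})$.

The *Barron ball* of radius $B_0$ consists of the real functions on $[0,1]^d$ of the form

$$\theta(x)=\int e^{i\omega^Tx}\,d\nu(\omega),\qquad \int\max(|\omega|,1)\,d|\nu|(\omega)\le B_0 .$$

It contains the balls of the same radius in all the target classes of Chen and White (1999).

**Lemma 2.1:** *For every subset of a Barron ball, $\log N(\varepsilon)=O(\varepsilon^{-2d/(d+2)}\log^2(1/\varepsilon))$. Hence Assumption E holds in every dimension.*

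Bounds of this kind are known; see Ma, Siegel and Xu (2022). We include a short proof.

## 3. Gaussian Inference under Moment Restrictions

The model is a set $\mathcal P$ of laws for a sequence $\{Z_t\}$. Each $P\in\mathcal P$ has a target $\theta_P\in\Theta$, and many laws may share one target.

**Assumption 3.1:** *Every $P\in\mathcal P$ is stationary, with β-mixing coefficients at most $\beta(j)$. For each $L$, the laws of $(Z_1,\dots,Z_L)$ are dominated by one σ-finite measure.*

Domination serves only to produce measurable procedures. The densities need have no regularity.

For each $z$, let $\alpha_z$ be a linear form and $B_z$ a bilinear form on $\mathbb V$, both known and measurable in $z$. Define the score

$$\psi(z,\theta,g)=\alpha_z(g)-B_z(g,\theta).$$

For least squares regression, $\psi(z,\theta,g)=g(x)(y-\theta(x))$.

**Assumption 3.2:** *$E_P\,\psi(Z_t,\theta_P,g)=0$ for all $P\in\mathcal P$ and $g\in\mathbb V$.*

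Fix a block length $L$, and define the information in direction $g$ by

$$\mathcal I_P(g)=2E_PB_{Z_1}(g,g)-\frac1L E_P\Big(\sum_{t=1}^L\psi(Z_t,\theta_P,g)\Big)^2 .$$

For a scalar parameter and an optimally scaled score, this is the inverse of the sandwich variance. The second term allows for serial correlation. It does not depend on $L$ when the scores are martingale differences.

Let $\langle\cdot,\cdot\rangle$ be a known positive semidefinite inner product on $\mathbb V$, with seminorm $\|\cdot\|$.

**Assumption 3.3:** *There are $K\ge1$, $\zeta\in(0,1]$ and a measurable envelope $b(z,g)$, square integrable under each $P$, such that for all $P\in\mathcal P$, $\theta\in\Theta$ and $g,h\in\mathbb V$:*

*(a)* $\mathcal I_P(g)\ge\|g\|^2$;

*(b)* $|\psi(z,\theta,g)|\le b(z,g)$ *and* $|B_z(g,h)|\le b(z,g)|h|_\infty$;

*(c)* $E_Pb(Z_1,g)^2\le K\mathcal I_P(g)$ *and* $E_Pb(Z_1,g)^{2+\zeta}\le K|g|_\infty^\zeta\,\mathcal I_P(g)$.

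In the Gaussian model $\mathcal G_\tau$ one observes a Gaussian process $\{G_\tau(g):g\in\mathbb V\}$ with mean $\tau\langle\theta,g\rangle$ and covariance $\tau\langle g,h\rangle$. Thus $\tau$ plays the role of the sample size.

All statistics may be randomized. Let $T$ be a statistic of $\mathcal G_\tau$ with values in $\{1,\dots,m\}$ and law $Q_\theta$. We say that a statistic $\hat T$ of the data *reproduces $T$ within $\varepsilon$* if

$$\sup_{P\in\mathcal P}\ \max_{A\subset\{1,\dots,m\}}\big|P(\hat T\in A)-Q_{\theta_P}(A)\big|\le\varepsilon .$$

The risks of $\hat T$ and $T$ then differ by at most $\varepsilon$, at every $P$ and for every loss with values in $[0,1]$. Since unused values can be added, we take $m\ge3$.

**Theorem 3.1:** *Suppose Assumptions 3.1–3.3 hold. Let $\delta,\eta\in(0,1)$ satisfy:*

*(i) $(L\log m)^4J(\eta)^\zeta\le\delta^5$;*

*(ii) $L\le\delta^3n$ and $n\,\beta(\lfloor\delta L\rfloor+1)\le\delta$;*

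*(iii) some estimator $\tilde\theta$, based on the first $\lfloor\delta n\rfloor$ observations and taking countably many values in $\Theta$, has $\sup_PP(|\tilde\theta-\theta_P|_\infty>\eta)\le\delta$.*

*Then every $m$-valued statistic of $\mathcal G_\tau$ with $0\le\tau\le(1-C\delta)n$ can be reproduced within $C\delta$ from $Z_1,\dots,Z_n$. The constant $C$ depends only on $K$.*

The preliminary estimator may be very crude, and nothing other than the target has to be estimable. For independent data, identification is enough.

**Corollary 3.2:** *Suppose the data are i.i.d., Assumptions 3.1–3.3 hold with $L=1$, and $J(1)<\infty$. Suppose that $|\theta-\theta'|_\infty\to0$ as $\|\theta-\theta'\|\to0$, uniformly over $\theta,\theta'\in\Theta$. Then for each $m$ there are $\varepsilon_n\to0$ such that every $m$-valued statistic of $\mathcal G_{(1-\varepsilon_n)n}$ can be reproduced within $\varepsilon_n$ from $n$ observations.*

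**Example 3.3:** *Conditional density.* Given $X_t$ and the past, let $Y_t\in[0,1]$ have density $\theta(X_t,\cdot)$. Suppose every member of $\Theta$ lies below a function $\bar p$ that is bounded away from zero and infinity. Suppose also that the law of $X_t$ is at least a known measure $\mu_0$. Take

$$\psi(z,\theta,g)=\frac{g(x,y)}{\bar p(x,y)}-\int\frac{g\,\theta}{\bar p}(x,u)\,du .$$

Then $\mathcal I_P(g)\ge E_P\int (g^2/\bar p)(X_t,u)\,du$. Assumptions 3.2 and 3.3 hold with $\|g\|^2=\iint g^2/\bar p\,du\,d\mu_0$ and $b=C\{|g(x,y)|+\int|g(x,u)|du\}$. Normalized exponentials of the functions in a Barron ball satisfy Assumption E. A constant $X_t$ gives density estimation.

**Example 3.4:** *Instrumental variables.* Let the data be i.i.d. with $E[Y-\theta(X)\mid W]=0$ and $\Theta$ uniformly bounded. Given $W$, let the residual have variance at most $\sigma^2$ and a uniformly bounded moment of order $2+\zeta$. The operator $A_Pg=E_P[g(X)\mid W]$ is unknown. Suppose that a known linear operator $A$, bounded in the sup norm, satisfies

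$$E_P(A_Pg-Ag)^2\le\rho^2E_P(Ag)^2\quad\text{for all } g \text{ and } P,$$

where $\rho<1/2$. Let the law of $W$ be at least $\mu_0$, and take $\psi=\sigma^{-2}(Ag)(w)(y-\theta(x))$. Assumptions 3.2 and 3.3 hold with $b=C|Ag(w)|(1+|y|)$ and

$$\|g\|^2=(1-2\rho)\,\sigma^{-2}\int(Ag)^2d\mu_0 .$$

Under the other conditions of Corollary 3.2, every test for the Gaussian inverse problem with known operator $A$ has a counterpart with the same asymptotic size and power. Ignorance of the operator costs at most the factor $1-2\rho$ in sample size.

## 4. Efficient Inference for ANN Regression Models

Fix a probability density $f$ and a function $\sigma$ on $[0,1]^d$, both bounded away from zero and infinity. Fix also $\kappa,\zeta\in(0,1]$, $K_0\ge2$ and $\beta_0,\xi>0$. Let $\mathcal P$ consist of all laws of $Z_t=(Y_t,X_t)\in\mathbb R\times[0,1]^d$ with the following properties.

**Assumption 4.1:**

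*(a) $Y_t=\theta_P(X_t)+e_t$, with $\theta_P\in\Theta$ and $E[e_t\mid X_t,Z_{t-1},Z_{t-2},\dots]=0$.*

*(b) $E[e_t^2\mid X_t]\le\sigma^2(X_t)$ and $E[|e_t|^{2+\zeta}\mid X_t]\le K_0\sigma^{2+\zeta}(X_t)$.*

*(c) The law of $X_t$ is at least $\kappa f(x)\,dx$.*

*(d) Assumption 3.1 holds with $\beta(j)=\beta_0j^{-\xi}$, for fixed dominating measures that also dominate Lebesgue measure.*

The inputs may include bounded transforms of lagged responses. The errors may be skewed and conditionally heteroskedastic. The comparison model $\mathcal W_\tau$ is

$$dG(x)=\theta(x)\,dx+\frac{\sigma(x)}{\sqrt{\tau f(x)}}\,dW(x).$$

It is equivalent to $\mathcal G_\tau$ with $\|g\|^2=\int g^2f/\sigma^2$.

**Theorem 4.1:** *Suppose Assumptions E and 4.1 hold. There are $c>0$ and $\xi_0<\infty$, depending only on $d$, $p$ and $\zeta$, such that the following hold for $\xi\ge\xi_0$, all large $n$, and $m\le\exp(n^c)$.*

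*(a) Every $m$-valued statistic of $\mathcal W_{\kappa(1-n^{-c})n}$ can be reproduced within $n^{-c}$ from $n$ observations.*

*(b) For every $m$-valued statistic $\hat T$ of $n$ observations there is a statistic $T$ of $\mathcal W_{(1+n^{-c})n}$ such that, for all $\theta\in\Theta$ and all losses $\ell$ with values in $[0,1]$,*

$$E_\theta\,\ell(\theta,T)\le\sup_{P:\,\theta_P=\theta}E_P\,\ell(\theta,\hat T)+n^{-c}.$$

*How large $n$ must be can be chosen uniformly over $\kappa\in[1/2,1]$.*

For a given loss with $m$ actions, let $R_n$ be the minimax risk over $\mathcal P$, and let $R^*(\tau;f,\sigma)$ be the minimax risk in $\mathcal W_\tau$. The theorem gives

$$R^*\big((1+n^{-c})n;f,\sigma\big)-n^{-c}\le R_n\le R^*\big(\kappa(1-n^{-c})n;f,\sigma\big)+n^{-c}.$$

For fixed $\kappa$, the two models therefore need the same sample size up to a constant factor. If $\kappa\to1$, however slowly, the factor tends to one. In this sense Chamberlain's efficiency calculation extends from regular parameters to every problem with at most $\exp(n^c)$ actions.

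Continuity is enough to dispense with knowledge of $f$ and $\sigma$.

**Corollary 4.2:** *Suppose Assumptions E, 4.1(a) and 4.1(d) hold with $\xi\ge\xi_0$, and $E[|e_t|^{2+\zeta}\mid X_t]$ is uniformly bounded. Let the input density and conditional variance $(f_P,\sigma_P^2)$ range over a sup-norm compact set of pairs of positive continuous functions. For any sequence of $[0,1]$-valued losses with at most $\exp(n^c)$ actions, there are statistics $\hat T_n$ and $\varepsilon_n\to0$ such that, for all $P$,*

$$E_P\,\ell_n(\theta_P,\hat T_n)\le R^*\big((1-\varepsilon_n)n;f_P,\sigma_P\big)+\varepsilon_n .$$

**Example 4.3:** *Arbitrary functionals.* Under the conditions of Theorem 4.1, let $\gamma$ be any bounded functional on $\Theta$. Examples are $\theta(x_0)$, $\max_x\theta(x)$, the distance from $\theta$ to the monotone functions, and $\int(D_i\theta)^2dx$, including at points where its derivative vanishes.

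Take any confidence interval for $\gamma(\theta)$ in the white noise model. Clip it to a bounded interval containing the range of $\gamma$, and round its endpoints outward to multiples of $n^{-r}$, for any fixed $r$. The result has polynomially many values. Theorem 4.1(a) gives an interval based on the time series with the same coverage and the same distribution of length, within $n^{-c}$, at every $P$. Adaptation to subclasses of $\Theta$ is therefore retained. The same argument transfers estimators and their limit distributions, normal or not.

**Example 4.4:** *Partially linear model.* Let $\theta(x)=x_1^Tb+h(x_2)$, with $b$ bounded and $h$ in a Barron ball. Take $\sigma$ constant and $\xi\ge\xi_0$. Restrict $\mathcal P$ by $E\,\mathrm{Var}(X_{1,t}\mid X_{2,t})\ge\Sigma$, for a given positive definite $\Sigma$. The proof of Theorem 4.1(a) then applies with the seminorm $\|x_1^Tb+h\|^2=b^T\Sigma b/\sigma^2$. It yields an estimator with

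$$\sqrt n\,(\hat b-b)\Rightarrow N(0,\sigma^2\Sigma^{-1})$$

uniformly over the model. No smoothness of $E[X_{1,t}\mid X_{2,t}]$ is needed.

The last result shows that none of the three main restrictions can be dropped. Take $f=\sigma=1$. We say that *reproduction fails* if, for every $A\ge1$, there are statistics of $\mathcal W_n$ that cannot be reproduced within $o(1)$ from $\lfloor An\rfloor$ observations.

**Theorem 4.5:** *Under Assumption 4.1, reproduction fails in each of these cases.*

*(a) $\Theta$ is a Hölder ball of order $d/2$, for which $\log N(\varepsilon)\asymp\varepsilon^{-2}$, and $\kappa<1$. Failure occurs for two-valued statistics and i.i.d. data.*

*(b) $\Theta$ is a Barron ball and $d\ge3$. Failure occurs with $\log m=O(n\log^2n)$, for i.i.d. data with uniform inputs.*

*(c) $\Theta$ is a Barron ball and $\xi<d/2$. Failure occurs for two-valued statistics.*

By part (a), the boundary $p=2$, and with it the rate $n^{-1/4}$, cannot be moved in a theorem stated through entropy. Its proof adapts a construction of Robins, Tchetgen Tchetgen, Li and van der Vaart (2009). By part (c), the mixing exponent has to grow with the dimension.

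## 5. Conclusion

The entropy condition that makes ANN estimators faster than $n^{-1/4}$ also reduces finite decision problems to Gaussian ones. For regression this holds under conditional moment bounds, a lower bound on the input distribution, and sufficiently fast mixing.

The procedures come from a minimax argument. We do not claim that a plug-in estimate from a trained network attains the same performance, or that the procedures can be computed quickly. The constants $c$ and $\xi_0$ are not optimized and deteriorate with $d$. Scores that are nonlinear in the target, and functionals that also depend on the input distribution, are not covered.

## 6. Appendix

The letter $C$ denotes constants that may change from line to line. In the proof of Theorem 3.1 they depend only on $K$.

**Proof of Lemma 2.1:** Write $\theta(x)=\int\cos(\omega^Tx+\vartheta(\omega))\,d|\nu|(\omega)$. This shows that $\theta$ is bounded by $B_0$ and is $B_0$-Lipschitz. Put $R=\varepsilon^{-2/(d+2)}$ and split the frequencies into three groups.

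Those with $|\omega|>1/\varepsilon$ contribute at most $B_0\varepsilon$.

By Taylor's theorem, those with $|\omega|\le R$ contribute a function within $C\varepsilon$ of a bounded polynomial of degree $\lceil e^2\sqrt d\,R\rceil$. These polynomials lie in a space of dimension $O(R^d)$, so they have entropy $O(R^d\log(1/\varepsilon))$.

The remaining frequencies have mass at most $B_0/R$, and their cosines are $1/\varepsilon$-Lipschitz. Sample $r=\lceil CR^{-2}\varepsilon^{-2}\log(1/\varepsilon)\rceil$ of them. Hoeffding's inequality on a grid of mesh $\varepsilon^2$ gives an equally weighted sum with uniform error $C\varepsilon$. Round its frequencies, phases and total mass to multiples of $\varepsilon$. This adds error $C\varepsilon$ and leaves $\exp(Cr\log(1/\varepsilon))$ possibilities.

The bound follows because $R^d=R^{-2}\varepsilon^{-2}=\varepsilon^{-2d/(d+2)}$. Moving the centers of the net into $\Theta$ at most doubles its radius. □

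We next prove two lemmas. For $\lambda\ge1$ and $M\in[0,1]^m$, put

$$\phi(M)=\frac1\lambda\log\sum_ae^{\lambda M_a},\qquad w_a(M)=\frac{e^{\lambda M_a}}{\sum_{a'}e^{\lambda M_{a'}}}.$$

The function $\phi$ is convex, its range has length one, and $0\le\phi(M)-\max_aM_a\le(\log m)/\lambda$.

**Lemma A:** *(a) Let $M,M+\Delta\in[0,1]^m$, $w=w(M)$ and $0<\epsilon\le1/2$. If $\sum_aw_ay_a=0$, then*

$$\phi(M+\Delta)-\phi(M)-\sum_aw_a\Delta_a\ge\sum_aw_a\Big\{y_a\Delta_a-\frac{1+2\epsilon}{2\lambda}y_a^2-8\epsilon^{-1-\zeta}|y_a|^{2+\zeta}\Big\}.$$

*(b) Let $(M_i,\mathcal F_i)_{i\ge0}$ be a martingale in $[0,1]^m$. Let $I_{a,i}\ge0$ be adapted, with $E[\sum_{k\ge i}I_{a,k}\mid\mathcal F_i]\le H$ for all $a$ and $i$. Then*

$$E\sum_i\sum_aw_a(M_i)I_{a,i}\le3\lambda H\log m .$$

**Proof:** (a) Let $\check y_a=y_a1\{|y_a|\le\epsilon/2\}$ and $x_a=\check y_a-\sum_{a'}w_{a'}\check y_{a'}$. Then $|x_a|\le\epsilon$, and $w'_a=w_a(1+x_a)$ is a probability vector. Jensen's inequality gives

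$$\phi(M+\Delta)-\phi(M)\ge\sum_aw'_a\Delta_a-\lambda^{-1}\mathrm{KL}(w'\|w).$$

We have $\mathrm{KL}(w'\|w)\le\frac{1+2\epsilon}2\sum_aw_ax_a^2\le\frac{1+2\epsilon}2\sum_aw_ay_a^2$. Also $|\Delta_a|\le1$ and

$$\sum_aw_a|x_a-y_a|\le2\sum_aw_a|y_a-\check y_a|\le8\epsilon^{-1-\zeta}\sum_aw_a|y_a|^{2+\zeta}.$$

These bounds prove (a).

(b) Write $w_{a,i}=w_a(M_i)$ and $\Delta=M_{i+1}-M_i$. Put

$$u_a=\lambda\Big(\Delta_a-\sum_{a'}w_{a',i}\Delta_{a'}\Big),\qquad \chi_i=\log\sum_aw_{a,i}e^{u_a}\ge0 .$$

Then $E\chi_i=\lambda E[\phi(M_{i+1})-\phi(M_i)]$, so $\sum_iE\chi_i\le\lambda$. Since $w_{a,i+1}=w_{a,i}e^{u_a-\chi_i}$, the numbers

$$\rho_{a,i}=w_{a,i+1}-w_{a,i}(1+u_a-\chi_i)$$

are nonnegative and sum over $a$ to $\chi_i$. Thus $w_{a,i+1}-w_{a,i}$ is at most a bounded martingale difference plus $\rho_{a,i}$. Stopping when $w_{a,i}$ first exceeds $y$ gives

$$y\Pr\big(\sup_iw_{a,i}>y\big)\le Ew_{a,0}+E\sum_i\rho_{a,i}.$$

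Summing over $a$ and integrating over $y$,

$$\sum_aE\sup_iw_{a,i}\le\int_0^1\min\{m,(1+\lambda)/y\}\,dy\le3\lambda\log m .$$

Let $w^*_{a,i}=\max_{k\le i}w_{a,k}$, with $w^*_{a,-1}=0$. Then

$$E\sum_iw_{a,i}I_{a,i}\le E\sum_i(w^*_{a,i}-w^*_{a,i-1})\sum_{k\ge i}I_{a,k}\le H\,E\sup_iw_{a,i}.$$

Summing over $a$ proves (b). □

The next lemma is the usual randomization criterion; compare Torgersen (1991).

**Lemma B:** *Let $\{P\}$ be a dominated family of laws for an observation $O$, and let $Q_P$ be laws on $\{1,\dots,m\}$. Suppose that for every finitely supported prior and every map $U:\{P\}\to[0,1]^m$,*

$$E\max_aE[U_a(P)\mid O]\ge E\sum_aU_a(P)Q_P(a)-\varepsilon .$$

*Then some statistic of $O$ has law within $\varepsilon$ of $Q_P$ in total variation, for every $P$.*

**Proof:** Randomized statistics form a convex, weak-star compact subset of $(L^\infty)^m$. Over a finite set of laws, the largest total variation error of $\hat T$ is the maximum of

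$$\sum_{P,a}z_{P,a}\{Q_P(a)-P(\hat T=a)\}$$

over the compact convex set $\{z\ge0:\sum_P\max_az_{P,a}\le1\}$. Each such $z$ is a prior times a map $U$, and the Bayes rule for that pair makes the sum at most $\varepsilon$. The minimax theorem gives one statistic for the finite set. The finite intersection property gives one for the whole family. □

**Proof of Theorem 3.1:** We may assume that $\delta$ is below a constant depending on $K$. Fix $\theta_0\in\Theta$. In Steps 1–4 we consider only laws with $|\theta_P-\theta_0|_\infty\le\eta$, and we observe independent copies $V_1,V_2,\dots$ of the block $(Z_1,\dots,Z_L)$. We write $Ph$ for the expectation of a function $h$ of one block.

*Step 1: The value of Gaussian data.* Draw $P$ from a finitely supported prior, and fix $U(P)\in[0,1]^m$. Given $P$, let $G_\tau$ be an observation from $\mathcal G_\tau$ at $\theta_P$, independent of the blocks. Take $\lambda=(\log m)/\delta$ and define

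$$\mathcal F_i=\sigma(G_\tau,V_1,\dots,V_i),\qquad M_i=E[U\mid\mathcal F_i],\qquad v_i(\tau)=E\phi(M_i).$$

By convexity, $v_i(\tau)$ is nondecreasing in $i$ and $\tau$. Let $\pi$ denote expectation given $\mathcal F_i$. Write $M=M_i$ and $w=w(M)$, and put

$$c_a=\pi[(U_a-M_a)(\theta_P-\theta_0)],\qquad g_a=c_a-\sum_{a'}w_{a'}c_{a'} .$$

Then $g_a\in\mathbb V$ and $\sum_aw_ag_a=0$. Also $|g_a|_\infty\le\eta$, because $g_a$ is the covariance of $\theta_P-\theta_0$ with a variable in $[-1,1]$.

Since the prior is finite, the informative part of $G_\tau$ can be realized as a finite-dimensional Brownian motion with drift, observed up to time $\tau$. The filtering equation is $dM_a=\langle c_a,d\widetilde W_\tau\rangle$, where $\widetilde W$ is the innovation process. The second derivative of $\phi$ in direction $u$ is $\lambda$ times the variance of $u$ under $w$. Itô's formula therefore gives

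$$v_i'(\tau)=\frac\lambda2E\sum_aw_a\|g_a\|^2. \tag{6.1}$$

These derivatives are continuous in $\tau$ and bounded uniformly in $i$.

*Step 2: The value of one block.* Let $\Psi(g)$, $\mathbf B(g,h)$ and $\mathbf b(g)$ be the sums over a block of $\psi(Z_t,\theta_0,g)$, $B_{Z_t}(g,h)$ and $b(Z_t,g)$. We have

$$\Psi(g)=\sum_t\psi(Z_t,\theta_P,g)+\mathbf B(g,\theta_P-\theta_0).$$

The two terms are bounded in absolute value by $\mathbf b(g)$ and $\eta\,\mathbf b(g)$. Assumptions 3.2 and 3.3 give

$$P\Psi(g)=P\mathbf B(g,\theta_P-\theta_0),\qquad P\Psi(g)^2\le P\mathbf b(g)^2\le KL^2\mathcal I_P(g), \tag{6.2}$$

$$P|\Psi(g)|^{2+\zeta}\le KL^{2+\zeta}|g|_\infty^\zeta\mathcal I_P(g),\qquad 2P\mathbf B(g,g)-P\Psi(g)^2\ge(1-3K\eta L)L\,\mathcal I_P(g). \tag{6.3}$$

Let $\bar P=\pi[P]$ be the predictive law of $V_{i+1}$, and let $\bar{\mathcal I}_a=\pi[\mathcal I_P(g_a)]$. Apply Lemma A(a) with $\Delta=M_{i+1}-M_i$, $\epsilon=\delta/L$, and $y_a=\lambda\Psi(g_a)$ evaluated at $V_{i+1}$. We have $\pi[\Delta]=0$. By iterated expectations and (6.2),

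$$\pi[y_a\Delta_a]=\lambda\,\pi[(U_a-M_a)P\Psi(g_a)]=\lambda\bar P\mathbf B(g_a,c_a)+\lambda R_a,$$

where

$$R_a=\pi\big[(U_a-M_a)(P-\bar P)\mathbf B(g_a,\theta_P-\theta_0)\big].$$

Since $\sum_aw_ag_a=0$, we may replace $c_a$ by $g_a$ after averaging with the weights $w_a$.

Because $J(\eta)\ge\eta$, condition (i) implies $\eta L\le\delta$ and

$$(\lambda L/\epsilon)^{1+\zeta}\eta^\zeta\le L^4(\log m)^2\delta^{-4}\eta^\zeta\le\delta .$$

Averaging (6.2) and (6.3) under the posterior now yields

$$\pi[\phi(M_{i+1})]-\phi(M_i)\ge\lambda\sum_aw_a\Big\{\frac{(1-C\delta)L}2\,\bar{\mathcal I}_a-|R_a|\Big\}. \tag{6.4}$$

*Step 3: Chaining the remainder.* Let $\theta^{(0)}=\theta_0$. For $j\ge1$, let $\theta^{(j)}$ be a point nearest to $\theta_P$ in a smallest $2^{-j}\eta$-net of $\Theta$. Then

$$\theta_P-\theta_0=\sum_{j\ge1}h_j,\qquad h_j=\theta^{(j)}-\theta^{(j-1)},\qquad |h_j|_\infty\le\eta_j:=3\cdot2^{-j}\eta .$$

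Given $P$, draw Bernoulli variables $S_a$ with means $U_a(P)$, independently of all observations. The pair $\Xi=(S_a,h_j)$ takes at most $e^{H_j}$ values, where $H_j=\log2+2\log N(2^{-j}\eta)$. Note that $\sum_j\eta_j\sqrt{H_j}\le CJ(\eta)$.

Let $P_\Xi$ be the law of $V_{i+1}$ given $\mathcal F_i$ and $\Xi$, and put

$$I_{a,j,i}=\pi[\mathrm{KL}(P_\Xi\|\bar P)].$$

This is the expected decrease in the posterior entropy of $\Xi$ caused by observing $V_{i+1}$. Hence

$$E\Big[\sum_{k\ge i}I_{a,j,k}\,\Big|\,\mathcal F_i\Big]\le H_j. \tag{6.5}$$

In the contribution of $h_j$ to $R_a$, we may replace $U_a$ by $S_a$ and then condition on $\Xi$. That contribution equals

$$\pi\big[(S_a-M_a)(P_\Xi-\bar P)\mathbf B(g_a,h_j)\big].$$

For any laws $P_1,P_2$, the Cauchy–Schwarz inequality and the bound $\int(\sqrt{dP_1}-\sqrt{dP_2})^2\le\mathrm{KL}(P_1\|P_2)$ give

$$|(P_1-P_2)F|^2\le2\,\mathrm{KL}(P_1\|P_2)\,(P_1+P_2)F^2 .$$

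Now use $|\mathbf B(g_a,h_j)|\le\eta_j\mathbf b(g_a)$, the identity $\pi[P_\Xi]=\bar P$, and Cauchy–Schwarz under $\pi$. The contribution is at most $2\eta_j\{I_{a,j,i}\,\bar P\mathbf b(g_a)^2\}^{1/2}$ in absolute value. With $D_{a,i}=\sum_j\eta_j\sqrt{I_{a,j,i}}$, it follows that

$$|R_a|\le2L\sqrt{K\bar{\mathcal I}_a}\,D_{a,i}\le\delta L\bar{\mathcal I}_a+KL\delta^{-1}D_{a,i}^2 .$$

Insert this in (6.4), use $\bar{\mathcal I}_a\ge\|g_a\|^2$, and compare with (6.1). With $L'=(1-C\delta)L$,

$$v_{i+1}(\tau)-v_i(\tau)\ge L'v_i'(\tau)-r_i(\tau),\qquad r_i(\tau)=\frac{K\lambda L}\delta E\sum_aw_aD_{a,i}^2. \tag{6.6}$$

Cauchy–Schwarz gives

$$D_{a,i}^2\le\Big(\sum_j\eta_j\sqrt{H_j}\Big)\sum_j\frac{\eta_jI_{a,j,i}}{\sqrt{H_j}} .$$

By (6.5), Lemma A(b) applies for each $j$. Together with (i), it shows that for every $\tau$,

$$\sum_ir_i(\tau)\le C\lambda^2L\delta^{-1}J(\eta)^2\log m=CL(\log m)^3\delta^{-3}J(\eta)^2\le C\delta^2. \tag{6.7}$$

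*Step 4: Exchanging Gaussian data for blocks.* Let $\Pi_s$ be Poisson with mean $s$. Put $\bar v(s,\tau)=Ev_{\Pi_s}(\tau)$ and $\bar r(s,\tau)=Er_{\Pi_s}(\tau)$. Since $\int_0^\infty\Pr(\Pi_s=i)\,ds=1$, (6.6) and (6.7) become

$$\partial_s\bar v\ge L'\partial_\tau\bar v-\bar r,\qquad\int_0^\infty\bar r(s,\tau)\,ds\le C\delta^2 .$$

Take an integer $k\ge\delta^{-3}/2$, and let $\tau_0=(1-2\delta)kL'$. For $u\in[0,\delta k]$, integrate along the segment from $(u,\tau_0)$ to $(u+\tau_0/L',0)$. By monotonicity,

$$\bar v((1-\delta)k,0)\ge v_0(\tau_0)-\frac1{L'}\int_0^{\tau_0}\bar r\Big(u+\frac{\tau_0-\tau}{L'},\tau\Big)d\tau .$$

The average over $u$ of the subtracted term is at most $C\delta^2\tau_0/(L'\delta k)\le C\delta$. Chebyshev's inequality gives $\bar v((1-\delta)k,0)\le v_k(0)+1/(\delta^2k)$. Therefore $v_k(0)\ge v_0(\tau_0)-C\delta$.

The function $\phi$ is within $\delta$ of the maximum. Hence the best expected utility from $k$ blocks is at least that of any statistic of $\mathcal G_\tau$ with $\tau\le\tau_0$, less $C\delta$. By Lemma B, any such statistic $T$ is reproduced within $C\delta$ by a statistic $\hat T_{\theta_0}$ of $k$ independent blocks, over all $P$ with $|\theta_P-\theta_0|_\infty\le\eta$.

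*Step 5: The time series.* After the first $\lfloor\delta n\rfloor$ observations, form as many blocks of length $L$ as possible, discarding $\lfloor\delta L\rfloor$ observations before each. By (ii), their number satisfies $k\ge(1-3\delta)n/L\ge\delta^{-3}/2$. Thus $\tau_0\ge(1-C\delta)n$.

Apply the definition of β-mixing once for each block. The joint law of the initial sample and the blocks is within $k\beta(\lfloor\delta L\rfloor+1)\le\delta$ of the product of its marginals. By (iii), the statistic $\hat T_{\tilde\theta}$ reproduces $T$ within $C\delta$ over all of $\mathcal P$. □

**Proof of Corollary 3.2:** It suffices to find an estimator that is uniformly consistent in the sup norm. Indeed, for fixed $\delta$ we can choose $\eta$ to satisfy (i), and then (ii) and (iii) hold for large $n$. We then let $\delta\to0$ slowly.

Assumption 3.3 gives $Eb^2\le2K|g|_\infty Eb$, so $Eb^2\le4K^2|g|_\infty^2$. It also gives $EB_Z(g,g)\ge\|g\|^2/2$. On a finite $\varepsilon$-net of $\Theta$, let $\tilde\theta$ minimize

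$$\vartheta\mapsto\max_{\vartheta'}\Big|\frac1n\sum_t\psi(Z_t,\vartheta,\vartheta'-\vartheta)\Big|,$$

where $\vartheta'$ also ranges over the net. By Chebyshev's inequality, this criterion converges in probability, uniformly in $P$, to $\max_{\vartheta'}|EB_Z(\vartheta'-\vartheta,\theta_P-\vartheta)|$.

Let $\theta_1$ be a net point within $\varepsilon$ of $\theta_P$. The limit is at most $C\varepsilon$ at $\theta_1$, and at least $\|\theta_1-\vartheta\|^2/2-C\varepsilon$ at $\vartheta$. Hence $\|\theta_1-\tilde\theta\|^2\le C\varepsilon$ with probability tending to one. Since $\varepsilon$ is arbitrary, identification gives consistency. □

**Proof of Theorem 4.1:** (a) Take $\psi=g(x)(y-\theta(x))/\sigma^2(x)$ and $b=C|g(x)|(1+|y|)$. The scores are martingale differences, so for every $L$,

$$\mathcal I_P(g)\ge E_P\big[g^2(X_t)/\sigma^2(X_t)\big]\ge\kappa\int g^2f/\sigma^2 .$$

Assumptions 3.2 and 3.3 hold, with the right-hand side as the squared norm.

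For the preliminary estimator, use $n_0=\lfloor\sqrt n\rfloor$ observations and a partition into $q^d$ equal cubes, where $q=\lceil n_0^{1/(3d+3)}\rceil$. Each cube has probability at least $q^{-d}/C$. Its number of observations and its sum of errors both have variance $O(n_0)$, provided $\xi>1$. By Chebyshev's inequality, outside an event of probability $O(q^{3d+2}/n_0)=O(1/q)$, all counts exceed half their means and all error sums are at most $n_0q^{-d-1}$ in absolute value.

The cube averages of $Y_t$ are then uniformly within $C/q$ of $\theta_P$. Projecting them on a finite $1/q$-net of $\Theta$ gives an estimator with $\eta=C/q$. By Assumption E, $J(\eta)^\zeta\le n^{-c_1}$ for large $n$, where $c_1=c_1(d,p,\zeta)>0$.

Take $\delta=n^{-2c}$, $L=\lceil n^{3c}\rceil$ and $\xi_0=3+1/c$, with $c<c_1/26$ sufficiently small. Conditions (i)–(iii) hold for large $n$, and $C\delta\le n^{-c}$. Theorem 3.1 gives (a). All constants are uniform over $\kappa\in[1/2,1]$.

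(b) Keep $\eta$, $\delta$ and $\lambda=(\log m)/\delta$ as above, and now let $\|g\|^2=\int g^2f/\sigma^2$. Fix $\theta_0\in\Theta$. For $h=\theta-\theta_0$ with $|h|_\infty\le\eta$, define an i.i.d. law $P_{\theta,\theta_0}$ as follows. Let $X$ have density $f$ and $Y=\theta_0(X)+\sigma(X)\upsilon$, where $\upsilon$ has conditional density

$$\frac{1+h(X)\upsilon/\sigma(X)}{2\sqrt3}\qquad\text{on }[-\sqrt3,\sqrt3]. \tag{6.8}$$

Then $E[Y\mid X]=\theta(X)$, the conditional variance is $\sigma^2-h^2$, and $|Y-\theta(X)|\le2\sigma(X)$ for small $\eta$. Thus $P_{\theta,\theta_0}\in\mathcal P$.

Use the notation of Step 1 for this family, with $L=1$. Bayes' formula gives

$$u_a:=\lambda\Big(\Delta_a-\sum_{a'}w_{a'}\Delta_{a'}\Big)=\frac{\lambda g_a(X)\upsilon}{\sigma(X)+\pi[h](X)\upsilon},\qquad|u_a|\le C\lambda\eta\le C\delta .$$

It follows that

$$v_{i+1}-v_i=\frac1\lambda E\log\sum_aw_ae^{u_a}\le\frac{1+C\delta}{2\lambda}E\sum_aw_au_a^2\le(1+C\delta)v_i' .$$

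Hence $\partial_s\bar v\le(1+C\delta)\partial_\tau\bar v$. Integrating along a segment as in Step 4,

$$v_n(0)\le\bar v((1+\delta)n,0)+\frac2{\delta^2n}\le v_0((1+C\delta)n)+C\delta .$$

By Lemma B, some statistic $T_{\theta_0}$ of $\mathcal W_{(1+C\delta)n}$ has law within $C\delta$ of the law of $\hat T$ under $P_{\theta,\theta_0}$, whenever $|\theta-\theta_0|_\infty\le\eta$.

Finally, split off an independent observation from $\mathcal W_{n_0}$. Its cube averages, projected on the net, give $\theta_0$ within $\eta$ of $\theta$ except with probability $\delta$, after enlarging the constant in $\eta$ if necessary. With this $\theta_0$, the statistic $T=T_{\theta_0}$ satisfies (b). □

**Proof of Corollary 4.2:** Fix $\varepsilon\in(0,1/4)$. On a fixed partition, the cube averages of $1$, $Y_t$ and $Y_t^2$ obey the weak law of large numbers uniformly in $P$, by the moment and mixing bounds. Take the partition fine enough and use equicontinuity. From the first $\lfloor\sqrt n\rfloor$ observations we can then select $(f,\sigma^2)$ from a finite set so that, with probability tending to one, $f_P/f$ and $\sigma_P^2/\sigma^2$ lie in $[1-\varepsilon,1+\varepsilon]$.

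Discard the next $\lfloor\sqrt n\rfloor$ observations. On the rest, apply Theorem 4.1(a) to a nearly minimax white noise rule, with $\kappa=1-\varepsilon$ and variance bound $(1+\varepsilon)\sigma^2$. The precision of that white noise model is pointwise at least $(1-4\varepsilon-o(1))\,nf_P/\sigma_P^2$. Minimax risk is nonincreasing in the precision, because noise can be added. Letting $\varepsilon\to0$ slowly gives the result. □

**Proof of Theorem 4.5:** Throughout, responses are drawn independently given the inputs, from (6.8) with $\theta_0=0$ and $\sigma=1$.

(a) Partition $[0,1]^d$ into $k$ equal cubes, with $Dn\le k\le2^dDn$ for a large constant $D$. On cube $j$, let $u_j$ equal $1$ on one half and $-1$ on the other, and let it vanish elsewhere. Let $\varphi_j\ge0$ be the sum of two congruent rescalings of a fixed smooth bump of height one, one inside each half.

For a sign vector $s\in\{-1,1\}^k$, take the input density $1+(1-\kappa)\sum_js_ju_j$. Consider the targets

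$$\theta_s=\frac{a_0}{\sqrt k}\sum_js_ju_j\varphi_j,\qquad\theta_*=\frac{a_0(1-\kappa)}{\sqrt k}\sum_j\varphi_j .$$

Both lie in the Hölder ball if $a_0$ is small. Draw $s$ uniformly, and compare the mixture with target $\theta_s$ to the mixture with target $\theta_*$.

The inputs have the same law in both mixtures, and given the inputs the cubes are independent. If cube $j$ contains a single input $x$, the conditional mean of $s_j$ is $(1-\kappa)u_j(x)$. Since (6.8) is linear in the target, the response there has the same law in both mixtures. By convexity, each remaining observation adds at most $C/k$ to the Kullback–Leibler divergence. The expected number of those observations is at most $(An)^2/k$. The mixtures are therefore within $CA/D$ in total variation.

In $\mathcal W_n$, the test $1\{\int\theta_*\,dG>0\}$ has mean $1/2$ under every $\theta_s$, by orthogonality. Under $\theta_*$ its mean is at least $1/2+c_2D^{-1/2}$, with $c_2>0$ independent of $D$. For large $D$ this gap exceeds $CA/D$, so the test cannot be reproduced.

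(b) Let $\varphi_j(x)=\sqrt2\cos(2\pi j^Tx)$ for $j\in\{1,\dots,q\}^d$, where $q=\lceil(n\log^2n)^{1/d}\rceil$. Put $k=q^d$. Since $q=o(\sqrt n)$, the targets $\pm n^{-1/2}\varphi_j$ lie in the Barron ball for large $n$.

Let $T$ be the vector of signs of the $\int\varphi_j\,dG$. It is uniform on $\{-1,1\}^k$ when $\theta=0$. The means of $T_j$ under the two targets $\pm n^{-1/2}\varphi_j$ differ by more than $1.3$.

Suppose $\hat T$ reproduces $T$ within $\varepsilon$. The likelihood ratios against $\theta=0$ are

$$\Lambda_j^\pm=\prod_t\big(1\pm n^{-1/2}\varphi_j(X_t)Y_t\big),\qquad E_0(\Lambda_j^\pm)^2\le e^A .$$

Put $A'=2e^A$ and $z_j=\min(\Lambda_j^+,A')-\min(\Lambda_j^-,A')$. Then

$$1.3-4\varepsilon\le\frac1k\sum_jE_0\big[\hat T_j(\Lambda_j^+-\Lambda_j^-)\big]\le1+\frac1kE_0\sum_j\hat T_jz_j .$$

The vector $z$ is a Lipschitz function, with constant $n^{O(1)}$, on a bounded box of dimension $O(n)$. It therefore lies within $1/n$, coordinatewise, of a fixed set $\mathcal Z\subset[-A',A']^k$ with $\log|\mathcal Z|=O(n\log n)$. For uniform signs,

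$$E\max_{z\in\mathcal Z}\frac1k\sum_jT_jz_j\le A'\sqrt{2\log|\mathcal Z|/k}\to0 .$$

Under $\theta=0$ the law of $\hat T$ is within $\varepsilon$ of uniform. Hence $0.3\le(4+2A')\varepsilon+o(1)$, and $\varepsilon$ cannot tend to zero.

(c) Put $q=n^{1/(1+\xi)}\log n$, and let $S$ be a cube of volume $v=c_3q^{-\xi}$. Let a stationary regime variable be Bernoulli with mean $v$, redrawn with probability $1/q$ at each date. Given the regimes, draw the $X_t$ independently, uniformly on $S$ in regime one and uniformly on its complement otherwise.

Each $X_t$ is uniform on $[0,1]^d$. The mixing coefficients are at most $2ve^{-j/q}$, which is below $\beta_0j^{-\xi}$ if $c_3$ is small. The sample visits $S$ with probability at most $v(1+An/q)\to0$.

A smooth bump $\theta$ supported in $S$, with height a small multiple of $v^{1/d}$, belongs to the Barron ball by scaling of the Fourier transform. The data cannot distinguish it from zero. But $n\int\theta^2\asymp nv^{1+2/d}\to\infty$ when $\xi<d/2$, so a test in $\mathcal W_n$ distinguishes them consistently. □
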